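# A short proof of the 1 + ln d bound for Constrained Path Covering with reusable commodities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of $n$ tasks must be covered at minimum cost by paths taken from acyclic graphs, one graph per commodity. Arc costs are nonnegative, and each path obeys one weight limit and contains at most $d$ tasks. Alfandari gave a greedy heuristic of ratio $1+\ln d$, based on an approximation scheme for a minimum-ratio path problem. We obtain the same ratio and running time by a short, self-contained argument that needs no approximation scheme: a price per task rises geometrically, and a dynamic program of fixed precision finds paths worth buying at that price. Like Alfandari's heuristic, ours may select several paths of the same commodity. We show that this is unavoidable unless P = NP.

**Keywords:** path covering, greedy algorithm, pricing, dynamic programming, approximation.

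## 1 Problem statement

The Constrained Path Covering Problem (CPCP) of Alfandari [1] models the assignment of crews or vehicles, called commodities, to a set $V$ of $n$ tasks. Each commodity $k\in K$ has an acyclic graph $G^k=(V^k\cup\{s^k,t^k\},A^k)$ with $V^k\subseteq V$. An arc $(i,j)\in A^k$ has a cost $c^k_{ij}\ge 0$ and a weight $w^k_{ij}$. An arc $(s^k,t^k)$ of zero cost and weight represents an idle commodity.

We write $c(p)$, $w(p)$ and $V(p)$ for the cost, the weight and the set of tasks of a path $p$. An $s^k$–$t^k$ path of $G^k$ is *feasible* if $w(p)\le b^k$ and $|V(p)|\le d^k$, where $b^k$ and $d^k$ are given limits. With $\mathcal P$ the set of feasible paths of all commodities, the problem is

$$
\text{(CPCP)}\qquad OPT=\min\Big\{\sum_{p\in\mathcal P}c(p)x_p\;:\;\sum_{p:\,j\in V(p)}x_p\ge 1\ \ \forall j\in V,\quad x\in\{0,1\}^{\mathcal P}\Big\}. \tag{1}
$$

In (1) commodities are *reusable*: several selected paths may come from one graph. This is the problem that the heuristic of [1] solves. The opening definition in [1] allows only one path per commodity, and Proposition 2 of that paper identifies this *single-use* version with (1). The two versions differ, however, and Proposition 1 below shows that no approximation theorem holds for the single-use version unless P = NP. The main result of [1] must therefore be read as a statement about (1), and we prove it in that form.

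Let $d=\max_k d^k$ and $|A|=\max_k|A^k|\le (n+2)^2$. We assume that every task lies on a feasible path and, without loss of generality, that $d\le n$ and no graph has isolated nodes. As in [1], arithmetic operations, including rounding, take unit time.

Section 2 settles the complexity of both versions, then presents and analyses the greedy heuristic. Section 3 supplies its two subroutines, and Section 4 concludes.

## 2 Complexity and approximation

**Proposition 1.** *CPCP is NP-hard. For the single-use version, it is NP-hard even to decide whether a solution exists.*

**Proof.** Take all weights and all $b^k$ equal to zero, and $d^k=n$, so that every $s^k$–$t^k$ path is feasible.

The first claim follows from the reduction in [1]. Each set of a Set Covering instance becomes a commodity with a single non-idle path, which visits the elements of the set and has the same cost.

For the second claim, take a CNF formula in which no clause contains opposite literals. The tasks are the clauses and the commodities are the variables. The graph of a variable $x$ has two internally disjoint paths besides the idle arc, one through the clauses containing $x$ and one through those containing $\bar x$. A cover with one path per commodity exists exactly when the formula is satisfiable. □

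The single-use restriction is a group budget constraint in the sense of Chekuri and Kumar [5]. From now on we consider (1).

**Theorem 1.** *For CPCP with acyclic graphs, nonnegative costs and reusable commodities, a greedy heuristic finds a cover of cost at most $(1+\ln d)\,OPT$ in time $O(n|K||A|d^3)$.*

The only earlier proof we know is that of [1]. It runs Chvátal's heuristic [7], so at each step it must approximately minimize $c(p)/|V(p)\cap U|$, where $U$ is the set of uncovered tasks. For this it builds a fully polynomial time approximation scheme (FPTAS) along the lines of Hassin [11] and Ergun, Sinha and Zhang [10]. The scheme narrows an interval by tests of varying precision, bounds their total time by summing a series, and ends with a finer dynamic program.

One could adapt a simpler scheme for restricted shortest paths instead [9, 12, 13], but each greedy step would still have to locate an optimal value and then approximate it. Moreover, this route gives the ratio $(1+\epsilon)\sum_{q\le d}1/q$, which is at most $1+\ln d$ only if $\epsilon$ shrinks as $d$ grows. We replace the minimization by the following weaker subproblem. Throughout, $\eta=1/20$.

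**Definition 1.** *Given $U\subseteq V$ and a price $\lambda>0$, the pricing subproblem $SP(U,\lambda)$ asks for either of the following answers:*

*(i) a path $p\in\mathcal P$ with $c(p)<\lambda\,|V(p)\cap U|$;*

*(ii) the correct assertion that $c(p)\ge\lambda\,(|V(p)\cap U|-\eta)$ for all $p\in\mathcal P$.*

To choose the first price, let $\tau$ be the least number such that every task lies on a feasible path whose arcs all cost at most $\tau$. No arc of an optimal cover costs more than $OPT$, so $\tau\le OPT$. Section 3 shows how to solve $SP(U,\lambda)$ in time $O(|K||A|d^3)$ (Lemma 1), and how to find $\tau$, with such a path for each task, in time $O(n|K||A|d)$ (Lemma 2).

If $\tau=0$, these paths form a cover of cost zero. If $d=1$, it is optimal to take for each task $j$ the cheapest feasible path of the form $(s^k,j,t^k)$. So assume $\tau>0$ and $d\ge 2$, and put

$$
S=\sum_{q=1}^{d}\frac1{q-\eta},\qquad \rho=1+\frac{\eta}{S},\qquad \lambda_0=\frac{\eta\tau}{n}.
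$$

Since $\frac{20}{19}+\frac{20}{39}<1.566$ and $\ln(2-\eta)>0.667$, we have

$$
S\le \frac{20}{19}+\frac{20}{39}+\int_2^d\frac{\mathrm dx}{x-\eta}<0.9+\ln d. \tag{2}
$$

The heuristic buys paths at the current price until it receives answer (ii), and then raises the price. Such geometric thresholds are a standard way to run greedy covering [2, 8], and Chekuri and Quanrud [6] use them with an approximate knapsack oracle.

> **Algorithm 1: rising-price greedy**
> **Begin**
> $U\leftarrow V$; $\lambda\leftarrow\lambda_0$
> **While** $U\ne\emptyset$:
> &emsp;solve $SP(U,\lambda)$
> &emsp;**If** the answer is a path $p$ **then**
> &emsp;&emsp;select $p$; set $y_j\leftarrow\lambda$ for all $j\in V(p)\cap U$; $U\leftarrow U\setminus V(p)$
> &emsp;**else** $\lambda\leftarrow\rho\lambda$
> **End while**
> **End.**

**Proposition 2.** *Algorithm 1 stops after $O(n)$ iterations.*

**Proof.** Costs are nonnegative, so a path given by answer (i) covers a new task. There are thus at most $n$ such answers.

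Suppose answer (ii) is given at price $\lambda=\rho^r\lambda_0$. Apply it to a feasible path through a task of $U$ whose arcs cost at most $\tau$. This path has at most $d+1$ arcs, so $(1-\eta)\lambda\le(d+1)\tau$, and hence $\rho^r=O(n^2)$. As $\ln\rho\ge\eta/(2S)$, we get $r=O(S\log n)=O(\log^2 n)=O(n)$. □

**Proposition 3.** *The selected paths cost at most $(S+2\eta)\,OPT$ in total.*

**Proof.** We use Chvátal's charging argument [7]. By (i), the total cost is at most $\sum_{j\in V}y_j$. Fix $p\in\mathcal P$ and list its tasks so that $y_{j_1}\ge y_{j_2}\ge\cdots$. We claim that, for every $q\le |V(p)|$,

$$
y_{j_q}-\lambda_0\le\frac{\rho\,c(p)}{q-\eta}. \tag{3}
$$

This is clear if $y_{j_q}=\lambda_0$. Otherwise the price was at some point raised from $y_{j_q}/\rho$ to $y_{j_q}$. At that moment $j_1,\dots,j_q$ were all in $U$, so (ii) gives $c(p)\ge(y_{j_q}/\rho)(q-\eta)$, which implies (3).

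Summing (3) over $q$ yields $\sum_{j\in V(p)}(y_j-\lambda_0)\le\rho S\,c(p)=(S+\eta)\,c(p)$. Now sum over the paths of an optimal cover. Every task appears at least once and $y_j\ge\lambda_0$, so

$$
\sum_{j\in V}y_j\le n\lambda_0+(S+\eta)\,OPT\le(S+2\eta)\,OPT,
$$

because $n\lambda_0=\eta\tau\le\eta\,OPT$. □

**Proof of Theorem 1.** The ratio follows from Proposition 3, since $S+2\eta<1+\ln d$ by (2). The running time follows from Proposition 2 and Lemmas 1 and 2 below. □

## 3 Solution of the pricing subproblem

We subtract the price from each arc entering an uncovered task, as for reduced costs in column generation. We then round the costs and run a dynamic program of the kind used by Hassin [11], with an index counting arcs as in [9].

**Lemma 1.** *$SP(U,\lambda)$ can be solved in time $O(|K||A|d^3)$.*

**Proof.** We treat each graph $G^k$ in turn, omitting the index $k$ on nodes and arc data. Let $M=(d+1)/\eta=20(d+1)$. Put $u_j=1$ for $j\in U$ and $u_j=0$ for all other nodes. Give arc $(i,j)$ the integer *length*

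$$
\ell_{ij}=\lceil Mc_{ij}/\lambda\rceil-Mu_j .
$$

A feasible path $p$ has at most $d+1=\eta M$ arcs, so

$$
\frac{c(p)}{\lambda}-|V(p)\cap U|\;\le\;\frac{\ell(p)}{M}\;\le\;\frac{c(p)}{\lambda}-|V(p)\cap U|+\eta .
$$

By the left inequality, a feasible path of negative length is an answer (i). By the right inequality, (ii) holds if no graph has such a path. It remains to search for one.

Every subpath of a feasible path has length at least $-dM$. If the whole path has negative length, all its prefixes therefore have lengths in $I=\{-dM,\dots,dM\}$. Let $W_h(j,z)$ be the least weight of an $s$–$j$ path with $h$ arcs and length $z$, all of whose prefixes have lengths in $I$. Then $W_0(s,0)=0$, while the other entries with $h=0$, and all entries with $z\notin I$, are $+\infty$. Since every walk in an acyclic graph is a path,

$$
W_h(j,z)=\min_{i:\,(i,j)\in A^k}\big\{W_{h-1}(i,z-\ell_{ij})+w_{ij}\big\}\qquad(h\ge1,\ z\in I).
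$$

The graph has a feasible path of negative length exactly when $W_h(t,z)\le b^k$ for some $h\le d^k+1$ and $z<0$. In that case backtracking recovers one. Filling the table takes time $O(d\,|A|\,|I|)=O(|A|d^3)$ per graph. □

The number $\tau$ is the bottleneck bound of Lorenz and Raz [13], applied once to the whole covering problem. Like them, we find it by binary search.

**Lemma 2.** *In time $O(n|K||A|d)$ one can compute $\tau$ and, for each task, a feasible path through it whose arcs cost at most $\tau$.*

**Proof.** Given $\theta$, we *test* $G^k$ as follows. Delete the arcs of cost above $\theta$. For all nodes $j$ and all $h\le d^k$, compute the least weights $f_h(j)$ of an $s^k$–$j$ path and $g_h(j)$ of a $j$–$t^k$ path with at most $h$ arcs. The Bellman–Ford recursion does this in time $O(|A|d)$. By acyclicity, task $j$ lies on a remaining feasible path exactly when $f_h(j)+g_{d^k+1-h}(j)\le b^k$ for some $1\le h\le d^k$, and the tables then give such a path.

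Testing all graphs thus decides whether $\tau\le\theta$. As $\tau$ is an arc cost, binary search over the sorted costs finds it in $O(\log(|K||A|))$ steps, and a last test at $\theta=\tau$ gives the paths. This proves the lemma when $|K|\le2^n$.

For larger $K$ it suffices to avoid repeating tests, in the manner of Camerini [4]. Call an arc *open* if its cost is strictly inside the current search interval. Take for $\theta$ the median cost of the open arcs, which can be found in linear time [3]. Each step then at least halves their number. A graph without open arcs gives the same result for all later $\theta$, so we test it once more, mark the tasks it covers, and set it aside. The number of graph tests is at most

$$
|K|+\sum_{r\ge0}\min\{|K|,\,2^{-r}|K||A|\}=O(|K|\log|A|)=O(n|K|).
$$

Checking that all tasks are covered adds $O(n)$ time per step, which is within the bound. □

## 4 Conclusion

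For CPCP with acyclic graphs, nonnegative costs and reusable commodities, the ratio $1+\ln d$ and the time $O(n|K||A|d^3)$ follow from a pricing test and a charging argument, without minimizing any ratio. Thresholds, rounding and the bottleneck bound are all known tools. The simplification comes from measuring the rounding error as a fixed fraction $\eta$ of one task per path. This turns the harmonic terms $1/q$ into $1/(q-\eta)$ and changes their sum by only $O(\eta)$, whatever the value of $d$. One constant precision therefore suffices for the whole algorithm.

Every single-use solution is feasible for (1), so the cover found also costs at most $1+\ln d$ times the single-use optimum, when that exists. The cover has at most $n$ paths, so it yields a single-use solution whenever each commodity is available in $n$ identical copies. By Proposition 1, no polynomial algorithm can guarantee a single-use solution in general unless P = NP.
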